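# Moments are the optimal external summaries for case-control logistic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case-control data determine a logistic regression function only up to an additive constant, and external means of functions of the covariates can supply that constant. We determine exactly how many means are needed when the covariate distribution is unspecified. Consider any model in $p\ge 2$ covariates that has a free intercept and is closed under affine changes of the covariates. The minimum over all bounded Borel summary functions is $\binom{p+d}{p}-1$, where $d$ is the least degree of polynomials that can reproduce the signs of the regression functions. Ordinary moments attain this minimum, and if moments do not identify the model, then no finite list of means does. For multi-layer perceptrons we characterize the activations that admit a finite list. Rational activations qualify, whereas ReLU and sigmoid networks already fail with two hidden units and two covariates. With the optimal list, the case proportion is uniformly estimable at the parametric rate. For ReLU networks the same rate is restored by a finite table whose cells are chosen from the external population.

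*MSC:* 62D05, 62J12, 62G05

*Some key words:* Case-control sampling; Data integration; Identifiability; Multi-layer perceptron; Threshold degree.

## 1 Introduction

Let $Y$ be a binary response, with $Y=1$ for a case and $Y=0$ for a control, and let $X$ be a vector of $p$ covariates. A logistic model specifies
$$
\mathsf P(Y=1\mid X)=\psi(g(X)),\qquad \psi(t)=\frac{e^t}{1+e^t},\qquad g\in\mathcal G. \tag{1}
$$
When cases are rare, it is usual to sample cases and controls separately. Such samples determine $g$ only up to an additive constant, and they leave the case proportion $P_1=\mathsf P(Y=1)$ undetermined [19]. Absolute risks therefore require information from outside the study.

Wang et al. [24] take this information from an unlabeled sample. Shi et al. [21] showed that covariate means are enough when $g$ is linear. Shi, Zheng and Yu [22] went further and proposed a single external mean $\mathsf E h(X)$ for a non-parametric $g$ fitted by a deep network. Their moment equation also underlies prevalence estimation under label shift [16, 23], and the efficient use of given summaries is studied in [12].

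The moment equation requires $h$ to have different means among cases and controls. In [22] this is assumed, and is said to hold whenever $g$ is not degenerate. That implication is false. One of the simulation designs of [22] has $X$ uniform on $[0,2]$, $g(x)=-2(x-1)^2$ and $h(x)=x$. By symmetry both conditional means equal one. A second moment would repair this example. But a registry has to choose its summaries without knowing $g$. Which means should it publish, and how many are needed to identify a given model?

We answer this question for every model with a free intercept that is closed under affine changes of $p\ge2$ covariates. Linear, polynomial and single-index models are of this kind, as is every fully connected network architecture. Let $d(\mathcal G)$ be the least $d$ such that each $g\in\mathcal G$ agrees in sign with a non-zero polynomial of degree at most $d$. We prove that the least number of means is
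$$
k(\mathcal G)=\binom{p+d(\mathcal G)}{p}-1 .
$$
This is the number of moments of orders $1,\dots,d(\mathcal G)$. Cell indicators, splines, Fourier features and arbitrary bounded Borel functions cannot shorten the list by even one entry. The formula also decides which networks can be identified from finitely many means. None of the usual activations qualifies, so summary means cannot in general replace the unlabeled sample in the setting of [22].

A separation argument turns identifiability into linear separability of the level sets of $g$ in the features $h$. The closest mathematical work is therefore on threshold degree [17] and on sign-rank, or dimension complexity [4, 7]. Razborov and Sherstov [20] derive sign-rank lower bounds for pattern matrices from a strengthened form of threshold degree. Recent lower bounds include those of Bun and Juvekar [5] for intersections of halfspaces and the topological bounds of [8]. These results concern finite matrices. Ours concerns Borel features on a continuum, where it gives an exact value for every affinely invariant family in each fixed dimension.

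It is known that a finite-dimensional affinely invariant *space* of continuous functions consists of polynomials; see [15, Theorem 2.3]. Here the span of the summaries need be neither invariant nor continuous, and only signs are prescribed. Our main tool is a restriction lemma: Borel functions that are linearly independent over the polynomials remain so on a generic line. Its proof follows the strategy of successively improving regularity, familiar from functional equations [13], with the gain supplied by velocity averaging [9]. The final count uses a rank inequality of D'Angelo and Lebl [6].

Section 2 formulates the problem and describes the estimator. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Method

### 2.1 Model specification and identifiability

Let $\mathcal X=[0,1]^p$. Let $\mathcal F$ be the set of distributions on $\mathcal X$ that give no mass to the zero set of any non-zero polynomial. It contains every distribution with a density. For $(g,F)\in\mathcal G\times\mathcal F$, let $F_1$ and $F_0$ be the distributions of $X$ among cases and controls. Bayes' rule gives
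$$
dF_1-dF_0=\frac{\psi(g)-P_1}{P_1(1-P_1)}\,dF. \tag{2}
$$
The pair is *non-degenerate* if $F_1\ne F_0$. We write $\|F_1-F_0\|_1\in[0,2]$ for the total mass of $|F_1-F_0|$.

A *summary* is a bounded Borel map $h:\mathcal X\to\mathbb R^k$. Its means $\mu,\mu_1,\mu_0$ under $F,F_1,F_0$ satisfy
$$
\mu=P_1\mu_1+(1-P_1)\mu_0. \tag{3}
$$
The observable quantities are $F_0$, $F_1$ and $\mu$.

If $\mu_1\neq\mu_0$, then (3) determines $P_1$. It then determines $F$, and $g=\log(dF_1/dF_0)+\operatorname{logit}P_1$ almost everywhere under $F$. If $\mu_1=\mu_0$, then for every $\pi\in(0,1)$ the pair
$$
g^\pi=g+\operatorname{logit}\pi-\operatorname{logit}P_1,\qquad F^\pi=\pi F_1+(1-\pi)F_0 \tag{4}
$$
has case proportion $\pi$ and the same observable quantities.

We therefore say that $h$ *identifies* $\mathcal G$ if $\mu_1\ne\mu_0$ for every non-degenerate pair in $\mathcal G\times\mathcal F$. Let $k(\mathcal G)$ be the least $k$ for which such a summary exists, with $k(\mathcal G)=\infty$ if there is none.

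### 2.2 Functional representation

A *sign polynomial* of $g:\mathbb R^p\to\mathbb R$ is a non-zero polynomial $Q$ with $gQ\ge0$ on $\mathbb R^p$. The *threshold degree* $d(\mathcal G)$ is the least $d$ such that every $g\in\mathcal G$ has a sign polynomial of degree at most $d$. It is infinite if there is no such $d$.

Given an activation $\sigma$ and hidden widths $p_1,\dots,p_D$, let $\mathcal N_\sigma$ be the set of all multi-layer perceptrons
$$
g(x)=W_D\,\sigma\big(\cdots\sigma(W_0x+b_0)\cdots\big)+b_D
$$
with this architecture and arbitrary real weights and biases.

### 2.3 Model estimation

Let $\hat\mu_1$ and $\hat\mu_0$ be the averages of $h$ over $n_1$ cases and $n_0$ controls. Let $\tilde\mu$ be an external estimate with $\mathsf E\|\tilde\mu-\mu\|^2\le k/n_e$, in the Euclidean norm. This covers $\tilde\mu=\mu$. It also covers the average over $n_e$ external records when $h$ takes values in $[0,1]^k$.

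We use the vector form of the first step of [22],
$$
\hat P_1\in\arg\min_{\pi\in[0,1]}\|\tilde\mu-\pi\hat\mu_1-(1-\pi)\hat\mu_0\| .
$$
Put $\Delta=\|\tilde\mu-\mu\|+\|\hat\mu_1-\mu_1\|+\|\hat\mu_0-\mu_0\|$. The criterion differs from $|\pi-P_1|\,\|\mu_1-\mu_0\|$ by at most $\Delta$, so
$$
|\hat P_1-P_1|\le \frac{2\Delta}{\|\mu_1-\mu_0\|}. \tag{5}
$$
The estimate can then be used in the weights of [22], or its logit can be added to any estimate of $\log(dF_1/dF_0)$.

## 3 Theoretical results

We use the following assumptions.

**Assumption 1.** We have $p\ge2$, and $\mathcal G$ is a non-empty family of continuous functions on $\mathbb R^p$ that is closed under adding constants.

**Assumption 2.** If $g\in\mathcal G$ and $\gamma$ is an invertible affine map of $\mathbb R^p$, then $g\circ\gamma\in\mathcal G$.

**Assumption 3.** We have $p\ge2$ and $p_1\ge2$. The activation $\sigma$ is continuous and has a non-zero derivative at some point.

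Assumption 1 leaves the intercept free. Assumption 2 says that the model does not depend on the linear coordinates in which the covariates are recorded. Section 4.2 shows that invariance under separate rescalings and shifts of the covariates would not be enough. Under Assumption 3, the class $\mathcal N_\sigma$ satisfies the other two assumptions.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$
k(\mathcal G)=\binom{p+d(\mathcal G)}{p}-1, \tag{6}
$$
*where both sides may be infinite. More precisely:*

*(i) If $d(\mathcal G)<\infty$, the monomials of degrees $1,\dots,d(\mathcal G)$ identify $\mathcal G$.*

*(ii) If a summary $h$ has fewer components than the right side of (6), then $\mu_1=\mu_0$ for some non-degenerate pair $(g,F)\in\mathcal G\times\mathcal F$.*

*(iii) In (ii), if $h$ is continuous almost everywhere, then $F$ can be chosen with a bounded density. If $h$ is real analytic, the density can also be chosen bounded away from zero on $\mathcal X$.*

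By (iii), formula (6) remains true if we admit only bounded densities, as in [22], and only almost everywhere continuous summaries. These include moments and frequency tables.

The count (6) is also a sharp threshold for estimation. Let $\Theta_\epsilon$ be the set of pairs with $g\in\mathcal G$, a density $f\le1/\epsilon$, $P_1\in[\epsilon,1-\epsilon]$ and $\|F_1-F_0\|_1\ge\epsilon$.

**Corollary 1.** *Let Assumptions 1 and 2 hold. If $d(\mathcal G)<\infty$ and $h$ consists of the monomials in Theorem 1(i), then*
$$
\sup_{\Theta_\epsilon}\mathsf E(\hat P_1-P_1)^2\le C\,(n_0^{-1}+n_1^{-1}+n_e^{-1}),
$$
*where $C$ depends only on $p$, $d(\mathcal G)$ and $\epsilon$.*

*If $h$ is almost everywhere continuous and has fewer than $k(\mathcal G)$ components, then for some $\epsilon>0$ every estimator based on the two samples and the exact value of $\mu$ has maximal mean squared error at least $1/16$ over $\Theta_\epsilon$, for all $n_0$ and $n_1$.*

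For networks, whether (6) is finite depends only on the activation.

**Theorem 2.** *Under Assumption 3, $k(\mathcal N_\sigma)<\infty$ if and only if there is a non-zero polynomial $S$ with*
$$
(y-\sigma(t))\,S(t,y)\ge0\quad\text{for all }(t,y)\in\mathbb R^2. \tag{7}
$$
*This holds for every rational activation and for the cube root. It fails for ReLU, leaky ReLU, sigmoid, tanh, softplus and GELU.*

*When (7) fails, every summary $h$ has $\mu_1=\mu_0$ for some pair with $g\in\mathcal N_\sigma$, $P_1=1/2$ and $\|F_1-F_0\|_1$ arbitrarily close to $2$. If $h$ is continuous almost everywhere, $F$ can be chosen with a bounded density.*

Thus the failure is not caused by a weak signal. It occurs when cases and controls are almost perfectly separated.

The obstruction comes from fixing $h$ in advance. The holder of the external data can avoid it by publishing a multivariate analogue of a quantile table.

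**Theorem 3.** *Let $\sigma$ be ReLU, and fix the architecture and $\epsilon>0$. There are constants $k$ and $C$ with the following property. For every $F$ with a density there is a partition of $\mathcal X$, up to a null set, into at most $k$ cells, chosen from $F$ alone, such that the cell indicators give*
$$
\mathsf E(\hat P_1-P_1)^2\le C\,(n_0^{-1}+n_1^{-1}+n_e^{-1})
$$
*for every $g\in\mathcal N_\sigma$ with $P_1\in[\epsilon,1-\epsilon]$ and $\|F_1-F_0\|_1\ge\epsilon$. The partition is specified by one polynomial whose degree is bounded independently of $F$.*

No bound on the density is needed here. By Theorem 2, no table fixed in advance whose cell boundaries are null sets has this property, however many cells it has.

## 4 Numerical results

The values in this section are exact; no simulation is involved.

### 4.1 Counts for standard models

Table 1 evaluates (6). The data example of [22] has $p=7$ covariates. In the table, $\phi$ ranges over continuous functions.

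**Table 1.** The least number of external means that identify the model.

| Regression functions | $d(\mathcal G)$ | $p=2$ | $p=7$ |
|---|---|---|---|
| $\phi(\beta^\top x)$ with $\phi$ monotone | 1 | 2 | 7 |
| $c+(\alpha+\beta^\top x)^2$ | 2 | 5 | 35 |
| all polynomials of degree at most 2 | 2 | 5 | 35 |
| $\phi(\beta^\top x)$ with at most 3 monotone pieces | 3 | 9 | 119 |
| two ReLU or two sigmoid units | $\infty$ | $\infty$ | $\infty$ |

To check the finite degrees, note that a non-zero polynomial is its own sign polynomial. If $\phi$ changes sign $j$ times, a polynomial $\pm\prod_{i\le j}(\beta^\top x-t_i)$ serves. Conversely, $j$ strict sign alternations along a line persist on nearby lines, and so force degree at least $j$.

The second and third rows show that parameter counting is misleading. A model with $p+2$ parameters needs as many means as the full quadratic model.

### 4.2 An example without affine invariance

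Let $p=2$ and consider the model
$$
g(x)=c+\min(\alpha_1+\beta_1x_1,\ \alpha_2+\beta_2x_2).
$$
It is invariant under affine changes of each covariate separately. We show that 15 means identify it, although moments of no finite order do.

If moments identified it, Lemma 1 below would give a non-zero polynomial with the sign of $\min(x_1-\frac12,x_2-\frac12)$ on the square. The multiplicity of its factor $x_1-\frac12$ would be odd, by considering $x_2>\frac12$, and even, by considering $x_2<\frac12$.

For the positive claim, fix binary digits $t^{(j)}$ for each $t\in[0,1]$ and define the increasing functions
$$
A(t)=\sum_{j\ge1} t^{(j)}10^{-j},\qquad B(t)=\sum_{j\ge1} t^{(j)}100^{-j}.
$$
Let $t\ne s$ first differ in digit $j$. Then $10^j|A(t)-A(s)|\in[\frac89,\frac{10}9]$ and $100^j|B(t)-B(s)|\in[\frac{98}{99},\frac{100}{99}]$. Hence
$$
\rho(t,s)=\frac{B(t)-B(s)}{(A(t)-A(s))^2}
$$
has the sign of $t-s$ and absolute value in $[0.8,1.3]$.

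As in [3], we add these approximate signs. Off the lines $x_i=s_i$, the function $\pm\rho(x_1,s_1)\pm\rho(x_2,s_2)-1$ is positive on a prescribed quadrant and negative outside it. After clearing the positive denominators, it lies in the span of the 16 products of $1,A,A^2,B$ in the two coordinates. This span also contains the constants and $A(x_i)-A(s)$, which handle the other level sets. The proof of Theorem 1(i) now applies to the 15 non-constant products.

## 5 Concluding remarks

For affinely invariant logistic models, the choice of external means for identification reduces to the choice of a moment order. That order is the threshold degree. For the usual networks it is infinite, and a uniform guarantee needs summaries that are not fixed in advance. Theorem 3 lets them depend on the external population. The methods of [16, 23] let them depend on a fitted classifier, which requires a query to the external source after the study.

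The lower bound concerns identification for all covariate distributions at once. The exceptional pair, and the bound on its density, depend on $h$. For one particular pair a single mean may well suffice. If $h$ is not almost everywhere continuous, our exceptional distribution may be singular. We do not treat $p=1$, and the proof gives no bound for finite covariate spaces.

## Appendix

### Proof of theorems and corollary

A property holds *generically* on an open set if it holds outside a meager subset. We use the following facts [14, Section 8].

- A non-meager Borel set is comeager in some ball.
- A Borel map has a continuous restriction to some dense $G_\delta$ set.
- A continuous open map pulls meager sets back to meager sets.
- A Borel subset of a product is meager if and only if its generic section is meager (Kuratowski–Ulam).

We also use a *limit principle*. Suppose that $g_n\to g$ pointwise, and that $g_nQ_n\ge0$ on the ball of radius $n$ about the origin, for non-zero polynomials $Q_n$ of degree at most $d$. Then $g$ has a sign polynomial of degree at most $d$. To see this, normalize the coefficient vectors and pass to a convergent subsequence.

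Seven lemmas precede the proof of Theorem 1. The first is a theorem of the alternative, similar to the overlap condition of [1]. Let $\mathcal H$ be the span of $1,h_1,\dots,h_k$.

**Lemma 1.** *Let $\nu\in\mathcal F$ and let $g$ be continuous. At least one of the following holds.*

*(a) Some $u\in\mathcal H$, not $\nu$-almost everywhere zero, satisfies $gu\ge0$ $\nu$-almost everywhere.*

*(b) There is $F$, with $dF/d\nu$ bounded away from zero and infinity, such that $(g,F)$ is non-degenerate, $P_1=1/2$ and $\mu_1=\mu_0$.*

*Proof.* Suppose (a) fails. Put $\tau=\psi(g)-1/2$, and identify members of $\mathcal H$ that agree $\nu$-almost everywhere. Then $\int(\tau u)_-\,d\nu>0$ for $u\ne0$. By compactness of the unit sphere, for some $c>0$,
$$
\int e^{-\tau u}d\nu\ge\int(\tau u)_-\,d\nu\ge c\|u\| .
$$
So the left side has a minimizer $u^*$. Let $dF\propto e^{-\tau u^*}d\nu$. The first-order condition is $\int\tau u\,dF=0$ for all $u\in\mathcal H$. Taking $u=1$ gives $P_1=1/2$, and then (2) gives $\mu_1=\mu_0$. Since (a) fails for $u=\pm1$, the function $g$ takes both signs with positive probability. ∎

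Call a vector $a=(a_1,\dots,a_r)$ of Borel functions on an open set *free* if, for every non-zero vector $R$ of polynomials, the zero set of $R^\top a$ is meager. Freeness passes to open subsets.

**Lemma 2.** *Let $u_0=1,u_1,\dots,u_k$ be Borel functions on an open set. On some ball in that set there are a free vector $a$ and polynomial vectors $R^{(j)}$ such that $u_j=R^{(j)\top}a$ generically.*

*Proof.* Choose a ball and a subfamily $(u_i)_{i\in J}$ that is free on it, with $|J|$ as large as possible. Treat the indices $j\notin J$ in turn. By maximality, $q_ju_j=\sum_{i\in J}R_{ji}u_i$ generically on a smaller ball, for some polynomials not all zero. Freeness forces $q_j\ne0$. Finally, shrink the ball so that $q=\prod q_j$ has no zero in it, and take $a_i=u_i/q$ for $i\in J$. ∎

The next fact is classical; compare [18].

**Lemma 3.** *Let $\varphi$ be a function on an open box. Suppose that on each segment parallel to a coordinate axis it is a ratio of polynomials of degree at most $m$, with non-vanishing denominator. Then $q\varphi$ is a polynomial on the box for some non-zero polynomial $q$.*

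*Proof.* Use induction on the dimension, the case of dimension one being trivial. Write the variables as $(t,y)$ and fix distinct $t_0,\dots,t_{2m}$. By induction there is a polynomial $q_0(y)\ne0$ such that each $R_i(y)=q_0(y)\varphi(t_i,y)$ is a polynomial.

Seek $P$ and $Q$, of degree at most $m$ in $t$, with $Q(t_i,y)R_i(y)=q_0(y)P(t_i,y)$ for all $i$. These are $2m+1$ homogeneous linear equations in $2m+2$ coefficients, so they have a non-zero solution over $\mathbb R[y]$.

If $q_0(y)\neq0$ and $\varphi(\cdot,y)=P'/Q'$, then $QP'-PQ'$ has degree at most $2m$ in $t$ and has $2m+1$ roots. It therefore vanishes. Thus $q_0Q\varphi=q_0P$ on the box. Also $Q\ne0$, since otherwise $P=0$ as well. ∎

We now prove the restriction lemma.

**Lemma 4.** *Let $I$ be a bounded open interval, let $B\subset\mathbb R^p$ be an open ball, and let $a=(a_1,\dots,a_r)$ be free on $I\times B$. Let $\mathcal L$ be the open set of lines $\ell=(c,v)\in\mathbb R^{2p}$ with $c+tv\in B$ for all $t\in\bar I$. Write $\ell(t)=(t,c+tv)$. Then $t\mapsto a(\ell(t))$ is free on $I$ for generic $\ell\in\mathcal L$.*

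*Proof.* Let $G\subset I\times B$ be a dense $G_\delta$ set on which the restriction of $a$ is continuous. Call $\ell$ *good* if $\ell(t)\in G$ for generic $t\in I$. By Kuratowski–Ulam, a generic line is good.

For $z=(t,x)$, write $\ell_{z,v}=(x-tv,v)$ for the line through $z$ with slope $v$. The map $(t',v)\mapsto(t',x+(t'-t)v)$ is open off $t'=t$. Hence, for **every** $z$, a generic line of $\mathcal L$ through $z$ is good.

Suppose that the lemma is false. We construct relations along lines, make them smooth, and deduce a polynomial relation on an open set.

*Step 1: a relation on good lines.* For an integer $m$ and an open interval $J\subset I$, let $E$ be the space of $r$-vectors of polynomials in $t$ of degree at most $m$. For good $\ell$, let $T(\ell)$ be the space of $b\in E$ such that
$$
b(t)^\top a(\ell(t))=0\quad\text{whenever }t\in J\text{ and }\ell(t)\in G. \tag{8}
$$
If $\ell$ is good and $a\circ\ell$ is not free, some relation holds generically on an interval. By continuity on $G$, it satisfies (8) there. There are countably many $m$ and intervals with rational endpoints. We may therefore fix $m$ and $J$ such that $T(\ell)\ne0$ for a non-meager set of good lines.

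The map $T$ has a closed graph over the good lines. Indeed, let $\ell_n\to\ell$ all be good, and let $b_n\to b$ with $b_n\in T(\ell_n)$. For generic $t$, all the points $\ell_n(t)$ and $\ell(t)$ lie in $G$. We can pass to the limit at these $t$, and continuity then gives (8).

It follows that $\dim T$ is upper semicontinuous, and that $T\ne0$ on all good lines of some open set $\mathcal W$. Shrink $\mathcal W$ around a good line where $\dim T$ is least. Then $T$ has constant dimension and a closed graph, so it is continuous on the good lines of $\mathcal W$. Project a suitable fixed vector onto $T(\ell)$ and shrink again. This gives $b_\ell\in E\setminus\{0\}$ satisfying (8), continuous on the good lines of $\mathcal W$.

Call such a triple $(J,\mathcal W,b)$ a *partial relation*. Call it a *relation* if $b_\ell$ is defined, non-zero and continuous on all of $\mathcal W$, and satisfies (8) there.

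*Step 2: a construction of new relations.* Start with a relation or a partial relation. Choose open balls $U\subset J\times B$ and $V\subset\mathbb R^p$ such that $\ell_{z,v}\in\mathcal W$ for $(z,v)\in\bar U\times\bar V$. For $z=(t,x)\in U$ put
$$
N(z)=\operatorname{span}\{b_{\ell_{z,v}}(t):v\in V\}\subset\mathbb R^r,
$$
using only good lines in the partial case. By (8), $a(z)\perp N(z)$ for $z\in U\cap G$.

If $z_n\to z$, every vector of $N(z)$ is a limit of vectors of $N(z_n)$. In the partial case this holds because the good slopes at each $z_n$ are dense in $V$. Shrink $U$ around a point where $\dim N$ is greatest. Then $\dim N$ is constant, and the orthogonal projection $\Pi(z)$ onto $N(z)^\perp$ is continuous on $U$.

Choose a non-empty open interval $J'$ and a non-empty open set $\mathcal W'$ of lines, with slopes in $V$, such that $\ell(t)\in U$ for $t\in\bar J'$ and $\ell\in\mathcal W'$. Let $\chi_0$ be smooth, positive on $J'$ and zero elsewhere. Define a symmetric matrix $M(\ell)$ on $E$ by
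$$
b^\top M(\ell)\,b=\int\chi_0(t)\,\|\Pi(\ell(t))\,b(t)\|^2\,dt. \tag{9}
$$
This matrix is continuous in $\ell$. It annihilates $b_\ell$ whenever $\ell$ is good, so it is singular throughout $\mathcal W'$. Every $b$ in its kernel has $b(t)\in N(\ell(t))$ on $J'$, and so satisfies (8) on $J'$.

Shrink $\mathcal W'$ so that $M$ has constant rank. Projecting a suitable fixed vector onto its kernel, and shrinking once more, gives a relation $(J',\mathcal W',b')$.

*Step 3: each application gains half a derivative.* Let $\mathcal C^s$ denote the continuous functions that belong locally to the Sobolev space $H^s$. For $s\ge0$ we have the product estimate [2, Corollary 2.86]
$$
\|uw\|_{H^s}\le C\big(\|u\|_\infty\|w\|_{H^s}+\|w\|_\infty\|u\|_{H^s}\big).
$$
By localizing and summing power series, it shows that real analytic functions of finitely many members of $\mathcal C^s$ belong to $\mathcal C^s$. In particular, if a symmetric matrix of constant rank belongs to $\mathcal C^s$, so does the projection onto its kernel. Locally, that projection is the spectral projection for the eigenvalues near zero, which is analytic in the matrix.

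We also need the velocity averaging estimate of [9]. Let $\chi$ be smooth, positive on $V$ and zero elsewhere. Then
$$
\varphi\in H^s_{\rm loc}(\mathcal W)\quad\Longrightarrow\quad\int\chi(v)\,\varphi(x-tv,v)\,dv\in H^{s+1/2}_{\rm loc}(U). \tag{10}
$$
To verify this, take $\kappa\in C_c^\infty(U)$ and set $\Phi=\kappa(t,x)\chi(v)\varphi(x-tv,v)$. Both $\Phi$ and $(\partial_t+v^\top\nabla_x)\Phi$ lie in $H^s$. Let $\widehat\Phi(\omega,\xi,v)$ be the Fourier transform in $(t,x)$. By Cauchy–Schwarz,
$$
\Big|\int\widehat\Phi\,dv\Big|^2\le\int_V\frac{dv}{1+(\omega+v^\top\xi)^2}\;\int\big(1+(\omega+v^\top\xi)^2\big)|\widehat\Phi|^2\,dv .
$$
The first factor is at most $C/(1+|\omega|+\|\xi\|)$. Multiplying by $(1+|\omega|+\|\xi\|)^{2s+1}$ and integrating proves (10).

Now apply Step 2 to a relation with $b\in\mathcal C^s$. The space $N(z)$ is the range of
$$
\int\chi(v)\,b_{\ell_{z,v}}(t)\,b_{\ell_{z,v}}(t)^\top dv .
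$$
The entries of this matrix are polynomials in $t$ whose coefficients are averages of the form (10). Hence $\Pi\in\mathcal C^{s+1/2}$. Adding a variable, making a smooth change of coordinates and integrating out $t$ all preserve this class. So (9) gives $M\in\mathcal C^{s+1/2}$, and therefore $b'\in\mathcal C^{s+1/2}$.

Steps 1 and 2 provide a relation in $\mathcal C^0$. After finitely many further applications, Sobolev embedding gives a relation that is $r$ times continuously differentiable.

*Step 4: a smooth relation gives a polynomial relation.* Put $\beta(z,v)=b_{\ell_{z,v}}(t)$ and
$$
N_j(z,v)=\operatorname{span}\{\partial_v^\alpha\beta(z,v):|\alpha|\le j\},\qquad 0\le j\le r .
$$
Pass to a product of balls $U\times V$ on which $\beta\ne0$ and each $N_j$ has constant dimension. These dimensions lie between $1$ and $r$, so $N_j=N_{j+1}$ for some $j<r$.

After shrinking, there is a matrix $Z(z,v)$ whose columns are fixed derivatives $\partial^\alpha_v\beta$ forming a basis of $N_j$. We may also assume that a fixed set of its rows forms an invertible square matrix $Z_0$. Each derivative $\partial_{v_i}Z$ has the form $ZC_i$, and consequently $\partial_{v_i}(ZZ_0^{-1})=0$. Thus $\tilde Z=ZZ_0^{-1}$ depends only on $z$. Differentiating (8) in $v$ at fixed $z$ gives
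$$
a(z)^\top\tilde Z(z)=0,\qquad z\in U\cap G. \tag{11}
$$

Along a fixed line $\ell=(c,v)$, we have $\partial_v^\alpha\beta=[(\partial_v-t\,\partial_c)^\alpha b]_\ell(t)$. This is a polynomial in $t$ of degree at most $m+r$. So along every line with slope in $V$, the entries of $\tilde Z$ are rational of degree at most $r(m+r)$, with denominator $\det Z_0\neq0$.

The directions $(1,v)$ with $v\in V$ contain a basis of $\mathbb R^{1+p}$. By Lemma 3 in that basis, $q\tilde Z$ is polynomial on an open set, for some polynomial $q\ne0$. Since $\tilde Z$ contains an identity matrix, (11) contradicts the freeness of $a$. ∎

In the next two lemmas, $\Omega$ is an open ball in $\mathbb R^p$ with $p\ge2$. Call $w$ *regular* if it is continuous on $\Omega$ and its zero set is nowhere dense. Let $\Gamma(w)$ be the set of points of $\Omega$ in every neighborhood of which $w$ takes both strict signs.

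**Lemma 5.** *Let $w$ be regular and let $\Gamma=\Gamma(w)$.*

*(a) If $\Gamma$ is empty, then $w\ge0$ throughout $\Omega$ or $w\le0$ throughout $\Omega$.*

*(b) If $\Gamma$ is not empty, some non-constant polynomial divides every polynomial that vanishes on $\Gamma$.*

*(c) Let $O\subset\Omega$ be an open ball meeting $\Gamma$. For every non-zero linear form $\lambda$, except possibly the multiples of one form, there are an open interval $J$ and a Borel map $\zeta:J\to\Gamma\cap O$ with $\lambda(\zeta(t))=t$.*

*Proof.* The closures in $\Omega$ of $\{w>0\}$ and $\{w<0\}$ cover $\Omega$, and their intersection is $\Gamma$. So every segment joining points of opposite strict sign meets $\Gamma$. This proves (a).

For (b), choose coordinates $(x',x_p)$ whose last axis is parallel to such a segment. Translating the segment shows that the projection of $\Gamma$ on the $x'$ coordinates contains an open set. If only the zero polynomial vanishes on $\Gamma$, there is nothing to prove. Otherwise, suppose that the polynomials vanishing on $\Gamma$ have no common factor. By Gauss's lemma they generate the unit ideal of $\mathbb R(x')[x_p]$. Clearing denominators gives a non-zero polynomial in $x'$ alone that vanishes on $\Gamma$, which is impossible.

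For (c), call $\lambda$ exceptional if the open sets $\lambda(O\cap\{w>0\})$ and $\lambda(O\cap\{w<0\})$ are disjoint. Suppose that two independent forms $\lambda,\lambda'$ are exceptional. Choose $z^\pm$ with $\pm w(z^\pm)>0$, so close to one point of $\Gamma\cap O$ that some $z\in O$ has $\lambda(z)=\lambda(z^+)$ and $\lambda'(z)=\lambda'(z^-)$. Near $z$, the first equality forces $w\ge0$ and the second forces $w\le0$. This contradicts regularity.

If $\lambda$ is not exceptional, choose $z^\pm\in O$ of opposite strict sign with $\lambda(z^\pm)=t_0$, and a vector $e$ with $\lambda(e)=1$. For $t$ near $t_0$, let $\zeta(t)$ be the first point of $\Gamma$ on the segment from $z^++(t-t_0)e$ to $z^-+(t-t_0)e$. Its position on the segment is lower semicontinuous in $t$, so $\zeta$ is Borel. ∎

**Lemma 6.** *Let $a$ be free on a ball $B\subset\mathbb R^p$, with continuous restriction to a dense $G_\delta$ set $G\subset B$. Fix an integer $m$ and finitely many regular functions $w_j$. There is a non-meager set of invertible affine maps $\gamma$, with $\gamma\Omega\subset B$, that have the following property. For each $j$, every polynomial vector $R$ of degree at most $m$ with*
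$$
w_j(z)\,R(z)^\top a(\gamma z)\ge0\quad\text{for all }z\in\Omega\cap\gamma^{-1}G \tag{12}
$$
*vanishes on $\Gamma(w_j)$.*

*Proof.* Write $\Gamma_j=\Gamma(w_j)$ and fix a countable base of balls of $\Omega$. By Lemma 5(c), a single form $\lambda$ provides a map $\zeta:J\to\Gamma_j\cap O$ for every $j$ and every basic ball $O$ meeting $\Gamma_j$.

Consider one such map. Apply Lemma 2 to the monomials $\zeta(t)^\alpha$ with $|\alpha|\le m$. After shrinking $J$, they are generically combinations of a free family $(\phi_l)$ on $J$, with coefficients polynomial in $t$.

The family $(\phi_l(t)a_i(x))_{l,i}$ is free on $J\times B$. Indeed, suppose that $\sum S_{li}(t,x)\phi_l(t)a_i(x)$ vanishes on a non-meager set. By Kuratowski–Ulam and the freeness of $a$, the polynomials $\sum_lS_{li}(t,\cdot)\phi_l(t)$ vanish identically for a non-meager set of $t$. Comparing coefficients and using the freeness of $(\phi_l)$ gives $S_{li}=0$.

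By Lemma 4, we can now choose $(c,v)$ with three properties:

- $c+tv\in B$ for all $t\in\lambda(\bar\Omega)$;
- $c+tv\in G$ for generic $t\in\lambda(\Omega)$;
- for each of the countably many maps $\zeta$, the family $(\phi_l(t)a_i(c+tv))_{l,i}$ is free on its interval.

Let $\gamma_0z=c+\lambda(z)v$. Suppose that $R$ has degree at most $m$ and that $R(z)^\top a(\gamma_0z)=0$ on $\Gamma_j\cap\gamma_0^{-1}G$. For any of the maps $\zeta$ into $\Gamma_j$, write $R_i(\zeta(t))=\sum_lS_{li}(t)\phi_l(t)$ generically. Then $\sum S_{li}(t)\phi_l(t)a_i(c+tv)=0$ generically, so all $S_{li}$ vanish. Thus $R$ has a zero in $\Gamma_j\cap O$ for every basic ball $O$ meeting $\Gamma_j$. Hence $R=0$ on $\Gamma_j$.

Let $E_j$ be the finite-dimensional space of restrictions to $\Gamma_j$ of polynomial vectors of degree at most $m$. We have shown that the functionals $R\mapsto R(z)^\top a(\gamma_0z)$, for $z\in\Gamma_j\cap\gamma_0^{-1}G$, span the dual of $E_j$. Choose a finite set $\Sigma_j$ of such points whose functionals already span.

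By continuity on $G$, these functionals still span when $\gamma_0$ is replaced by any sufficiently close affine map $\gamma$ with $\gamma\Sigma_j\subset G$. A generic $\gamma$ near $\gamma_0$ satisfies this for all $j$, is invertible, and maps $\Omega$ into $B$.

For such a $\gamma$, the function $R(z)^\top a(\gamma z)$ is continuous on the dense subset $\Omega\cap\gamma^{-1}G$ of $\Omega$. Each point of $\Sigma_j$ is a limit of points of this subset with $w_j>0$, and also of points with $w_j<0$. So (12) forces the function to vanish on $\Sigma_j$. Therefore $R=0$ on $\Gamma_j$. ∎

The last lemma is a form of [6, Theorem 1.1]. We give a short proof for completeness.

**Lemma 7.** *Let $\mathcal V$ be a finite-dimensional space of polynomial vectors on $\mathbb R^p$. If $\mathcal V$ contains a non-zero multiple of $(1+y^\top x)^e$ for every $y\in\mathbb R^p$, then $\dim\mathcal V\ge\binom{p+e}{p}$.*

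*Proof.* Let $m$ bound the degrees in $\mathcal V$. On polynomial vectors of degree at most $m$, the linear map $R\mapsto(1+y^\top x)^eR$ modulo $\mathcal V$ depends polynomially on $y$ and is never injective. So it has a non-zero kernel vector that is polynomial in $y$.

One component gives a non-zero polynomial $K(x,y)=(1+y^\top x)^{e'}K_0(x,y)$, where $e'\ge e$ and $1+y^\top x$ does not divide $K_0$. The functions $K(\cdot,y)$ span a space of dimension at most $\dim\mathcal V$.

The polynomial $1+y^\top x$ is irreducible and changes sign, so $K_0$ is non-zero at one of its real zeros. After dual linear changes of $x$ and $y$, this zero is $x=(1,0,\dots,0)$, $y=(-1,0,\dots,0)$. Substitute
$$
x=(1+\delta^2s,\ \delta x'),\qquad y=(-1+\delta^2s',\ \delta y').
$$
As $\delta\to0$, the polynomial $\delta^{-2e'}K$ converges to a non-zero multiple of $(s'-s+y'^\top x')^{e'}$. As $(s',y')$ varies, these powers span all polynomials of degree at most $e'$ in $(s,x')$. The rank of the coefficient matrix cannot increase in the limit. Hence $\dim\mathcal V\ge\binom{p+e'}{p}$. ∎

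***Proof of Theorem 1.*** For (i), take a non-degenerate pair. Let $Q$ be a sign polynomial of $g-\operatorname{logit}P_1$ of degree at most $d(\mathcal G)$. Since $Q\ne0$ almost surely, (2) gives
$$
\int Q\,d(F_1-F_0)=\int|Q|\,d|F_1-F_0|>0. \tag{13}
$$
So some non-constant monomial of $Q$ has different means under $F_1$ and $F_0$.

For (ii) and (iii), fix a summary $h$ with $k$ components. Apply Lemma 2 to $1,h_1,\dots,h_k$ in the interior of $\mathcal X$. This gives a ball $B$, a free vector $a$ and polynomial vectors $R^{(j)}$. Let $\mathcal V$ be their span and let $m$ bound their degrees. Then $\dim\mathcal V\le k+1$. Choose a dense $G_\delta$ set $G\subset B$ on which the identities of Lemma 2 hold and the restriction of $a$ is continuous.

*Step 1: a reference distribution.* We choose $\nu\in\mathcal F$ such that, for every continuous $g$, alternative (a) of Lemma 1 implies
$$
g\,R^\top a\ge0\ \text{ on }G\quad\text{for some non-zero }R\in\mathcal V. \tag{14}
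$$

If $h$ is continuous almost everywhere, let $\nu$ be uniform on $B$, and intersect $G$ with the dense $G_\delta$ set of continuity points of $h$. The inequality $gu\ge0$ then holds at every continuity point in $B$. Also $u$ is non-zero at one such point, hence near it, and hence somewhere on $G$. This gives (14).

If $h$ is analytic, the same argument works with $\nu$ uniform on $\mathcal X$, because a non-zero $u\in\mathcal H$ cannot vanish on all of $B$.

For general $h$, it suffices that $\nu$ be concentrated on $G$ and charge every ball in $B$, since the members of $\mathcal H$ are continuous on $G$. We use Mycielski's theorem [14, Theorem 19.1]. It states that, given comeager subsets of the powers $O^n$ of a ball $O$, there is a Cantor set in $O$ all of whose $n$-tuples of distinct points belong to the given sets.

Thus every ball $O\subset B$ contains a Cantor subset of $G$ whose distinct points have jointly algebraically independent coordinates over $\mathbb Q$. A non-zero polynomial of degree $e$ cannot vanish at $\binom{p+e}{p}$ such points, because the interpolation determinant is a non-zero integer polynomial in their coordinates. So a non-atomic distribution on this Cantor set belongs to $\mathcal F$. A mixture with positive weights over a countable base of balls gives $\nu$.

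If alternative (b) of Lemma 1 holds for some $g\in\mathcal G$, we have the pair required in (ii) and (iii). Otherwise (14) holds for every $g\in\mathcal G$. It remains to show that then $\binom{p+d(\mathcal G)}{p}\le k+1$.

*Step 2: a sign polynomial on a ball.* Fix $g\in\mathcal G$ with nowhere dense zero set, and fix a ball $\Omega$. Put $Q_0=1$. Given $Q_j$ with $j\le m$, the function $w_j=gQ_j$ is regular on $\Omega$. If $\Gamma(w_j)$ is empty, stop. Otherwise let $Q_{j+1}$ be $Q_j$ times the non-constant polynomial supplied by Lemma 5(b).

Let $\gamma$ be any of the maps that Lemma 6 provides for these finitely many $w_j$. Assumption 2 and (14), applied to $g\circ\gamma^{-1}$, give a non-zero $R_\gamma\in\mathcal V$ with
$$
g(z)\,R_\gamma(\gamma z)^\top a(\gamma z)\ge0,\qquad z\in\Omega\cap\gamma^{-1}G .
$$
Every constructed $Q_j$ divides $R_\gamma\circ\gamma$. Indeed, if $R_\gamma\circ\gamma=Q_jR$, then $R$ satisfies (12). So $R$ vanishes on $\Gamma(w_j)$, and $Q_{j+1}$, if constructed, also divides $R_\gamma\circ\gamma$.

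Since $\deg Q_j\ge j$ and $\deg R_\gamma\le m$, the construction stops at some $j\le m$. By Lemma 5(a), one of $Q=\pm Q_j$ satisfies $gQ\ge0$ on $\Omega$. This polynomial does not depend on $\gamma$.

*Step 3: its degree.* Let $e=\deg Q$. Let $\mathcal Z$ be the set of polynomials $P$ of degree at most $e$ for which the map $R\mapsto PR$ modulo $\mathcal V$ is not injective on polynomial vectors of degree at most $m-e$. This set is defined by the vanishing of minors, so it is a closed algebraic cone.

By Step 2, $Q\circ\gamma^{-1}\in\mathcal Z$ for a non-meager set of $\gamma$. Hence $Q\circ\gamma'\in\mathcal Z$ for every affine map $\gamma'$, invertible or not. Choose $v$ at which the top-degree part of $Q$ is non-zero, and take $\gamma'x=M(1+y^\top x)v$. Dividing by $M^e$ and letting $M\to\infty$ gives $(1+y^\top x)^e\in\mathcal Z$ for every $y$. By Lemma 7,
$$
\binom{p+e}{p}\le\dim\mathcal V\le k+1 .
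$$

*Step 4: conclusion.* Let $d_k$ be the largest integer with $\binom{p+d_k}{p}\le k+1$. For any $g\in\mathcal G$, the zero set of $g-c$ is nowhere dense for all but countably many $c$. Choose such constants $c_n\to0$, and apply Steps 2 and 3 to $g-c_n$ on the ball of radius $n$. The limit principle gives a sign polynomial of $g$ of degree at most $d_k$. Thus $d(\mathcal G)\le d_k$. ∎

***Proof of Corollary 1.*** On $\Theta_\epsilon$, the conditional densities satisfy $|f_1-f_0|\le\epsilon^{-2}$. Normalize $Q$ in (13) to have a unit coefficient vector. By compactness of the unit sphere, there is $\eta>0$, depending only on $p$, $d(\mathcal G)$ and $\epsilon$, such that $\{x\in\mathcal X:|Q(x)|<\eta\}$ has volume at most $\epsilon^3/2$. Then (13) gives
$$
\|\mu_1-\mu_0\|\ge\int|Q|\,|f_1-f_0|\,dx\ge\eta\epsilon/2 .
$$
Since $\mathsf E\Delta^2\le3k(n_0^{-1}+n_1^{-1}+n_e^{-1})$, the upper bound follows from (5).

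For the lower bound, take the pair from Theorem 1(iii), and form (4) with $\pi=1/4$ and $\pi=3/4$. Both pairs lie in $\Theta_\epsilon$ for small $\epsilon$, and they give the data the same distribution. Their case proportions differ by $1/2$, so one of the two risks is at least $1/16$. ∎

***Proof of Theorem 2.*** By Theorem 1, we must show that $d(\mathcal N_\sigma)<\infty$ is equivalent to (7).

*Necessity.* Let $\sigma'(t_0)\ne0$. As $\delta\to0$,
$$
\frac{\sigma(t_0+\delta s)-\sigma(t_0)}{\delta\,\sigma'(t_0)}\to s
$$
locally uniformly in $s$. So one unit can approximate the identity. Using two units in the first layer and one in each later layer, we obtain $x_2-\sigma(x_1)$ as a pointwise limit of members of $\mathcal N_\sigma$. If $d(\mathcal N_\sigma)<\infty$, the limit principle gives this function a sign polynomial. Fixing $x_3,\dots,x_p$ so that the polynomial remains non-zero gives (7).

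*Sufficiency.* Let $q(t)$ be the leading coefficient of $S$ in $y$. If $q(t)\ne0$, then (7) shows that $\sigma(t)$ is a root of $S(t,\cdot)$ of odd multiplicity, and that every other real root has even multiplicity.

Given real polynomials $R(\xi,y)$ and $\tau(\xi)$, and an integer $n>\deg_yR$, define
$$
R^*(\xi)=q(\tau(\xi))^{2n}\prod_{y:\,S(\tau(\xi),y)=0}R(\xi,y).
$$
The product is over complex roots with multiplicity, and $R^*=0$ where $q(\tau)=0$. This is a resultant times a positive power of $q(\tau)$, so it is a real polynomial. Non-real roots come in conjugate pairs. Hence, at every real $\xi$, the value $R^*(\xi)$ is a non-negative multiple of $R(\xi,\sigma(\tau(\xi)))$.

Order the hidden units by layer, and represent their outputs by variables $y_1,\dots,y_H$. Start from the affine output function. Eliminate $y_H,\dots,y_1$ in turn by the operation $R\mapsto R^*$, taking for $\tau$ the input of the unit being eliminated. The result is a polynomial $Q(x)$ with $gQ\ge0$, whose degree is bounded in terms of $S$ and $H$.

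We must still ensure that $Q\ne0$. Fix the weights and regard the biases as variables. We claim that at each stage, whatever complex values are given to $x$ and the remaining $y_i$, the current polynomial is not identically zero in the output bias and the biases of the eliminated units. This is clear at the start. When the next unit is eliminated, choose its bias so that $q(\tau)\ne0$. Each factor of $R^*$ is then a non-zero polynomial in the other biases, which proves the claim.

So $Q\neq0$ for a dense set of biases. The limit principle covers the remaining biases, and $d(\mathcal N_\sigma)<\infty$.

*The listed activations.* A continuous rational activation can be written as $A_1/A_2$ with $A_2>0$, and $S=A_2(t)y-A_1(t)$ satisfies (7). For the cube root take $S=y^3-t$.

Any $S$ in (7) vanishes on the graph of $\sigma$. This excludes sigmoid, tanh, softplus and GELU, which are transcendental.

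Let $\sigma(t)=\max(t,\alpha t)$ with $0\le\alpha<1$. Write $S=(y-\alpha t)^jS_1$ with $S_1(t,\alpha t)\not\equiv0$. Condition (7) makes $S$ change sign across the line $y=\alpha t$ for $t<0$, so $j$ is odd. It forbids a change for $t>0$, so $j$ is even. Thus (7) fails.

*Separation.* When (7) fails, the proof of Theorem 1 gives a non-degenerate pair with $\int\tau_1u\,dF=0$ for all $u\in\mathcal H$, where $\tau_M=\psi(Mg)-1/2$. For $M\ge1$ define
$$
dF^{(M)}\propto(\tau_1/\tau_M)\,\mathbf 1\{g\ne0\}\,dF .
$$
The weight lies in $[0,1]$, and $\int\tau_Mu\,dF^{(M)}=0$ for all $u\in\mathcal H$. So the pair $(Mg,F^{(M)})$ has $P_1=1/2$ and $\mu_1=\mu_0$. Its separation is
$$
4\int|\tau_M|\,dF^{(M)}=\frac{4\int|\tau_1|\,dF}{\int_{g\ne0}(\tau_1/\tau_M)\,dF},
$$
which tends to $2$ as $M\to\infty$ by dominated convergence. ∎

***Proof of Theorem 3.*** We use two published facts, with constants $C_p$ depending only on $p$.

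- For a probability density on $\mathbb R^p$ and an integer $m\ge1$, there is a non-zero polynomial $P$ of degree at most $m$ such that every connected component of $\{P\ne0\}$ has probability at most $C_pm^{-p}$ [10, 11].
- For $j\le p$, the complement of the zero set of a polynomial of degree at most $m$ on $\mathbb R^j$ has at most $C_pm^j$ components [25].

Take as cells the components of $\{P\ne0\}$, intersected with $\mathcal X$. There are at most $k=\lceil C_pm^p\rceil$ of them. A hyperplane meets at most $C_pm^{p-1}$ components.

Let the network have $H$ hidden units. For each of the $2^H$ activation patterns, the inputs of the units and the function $g-\operatorname{logit}P_1$ are given by affine formulas. The non-constant formulas define at most $L=(H+1)2^H$ hyperplanes. By induction over the layers, $g-\operatorname{logit}P_1$ has constant sign on every component that meets none of these hyperplanes.

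The other cells have total $F$-probability at most $C_p^2L/m$. Since $|f_1-f_0|\le f/\epsilon$, choosing $m\ge2C_p^2L/\epsilon^2$ gives
$$
\sum_{\text{cells }A}|F_1(A)-F_0(A)|\ge\|F_1-F_0\|_1-\frac{C_p^2L}{m\epsilon}\ge\frac\epsilon2 .
$$
Hence $\|\mu_1-\mu_0\|\ge\epsilon/(2\sqrt k)$, and (5) completes the proof. ∎
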